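\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\WW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Equilibrium Portfolio Selection with CARA Utility and a Constant Unknown Drift in a State-dependent Confidence Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CARA investor trades one risky asset whose drift is an unknown constant. At each date she ranks strategies by their expected utility under the worst constant in her current confidence set. This criterion is time-inconsistent, and it is usually replaced by a recursive one in which the drift may vary. We solve it as it stands, in the sense of intra-personal equilibrium among wealth-independent feedback strategies. For every horizon and every measurable, uniformly bounded family of compact confidence sets, there is exactly one equilibrium, up to null sets. Existence extends to the Gaussian confidence intervals of Guan, Jia and Liang (2024), which are not uniformly bounded and for which uniqueness is left open. It also extends to sets of posteriors with uniformly bounded supports. For these, uniqueness holds under likelihood-ratio ordering and can fail without it. For the Gaussian intervals we find the limiting shape of all equilibria near the horizon, where an endpoint crosses the interest rate. The limit jumps at an optimal stopping boundary, and the investor sells short when the evidence for a positive premium is almost significant. In particular, the recursive strategy is not an equilibrium at any positive confidence level.

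\medskip\noindent
\textbf{Keywords:} Robust portfolio selection; Ambiguity; Learning; Time inconsistency; Equilibrium strategy; Optimal stopping.
\end{abstract}

\section{Introduction}

An investor who distrusts her estimate of an expected return can replace it by a confidence set and guard against the least favorable point of that set. This is the maxmin rule of Gilboa and Schmeidler (1989), applied to estimation error by Garlappi, Uppal and Wang (2007). Its best known prediction is due to Dow and Werlang (1992): the investor (she) stays out of the market as long as the set contains the interest rate.

When she learns from prices, the set moves. Guan, Jia and Liang (2024), henceforth GJL, therefore propose the criterion
\begin{equation}\label{crit}
\max_\pi\ \min_{\mu\in\Lambda_{t,y}}\ \E^\mu\big[U(X^\pi_T)\mid\mathcal F^S_t\big],
\end{equation}
where the drift $\mu$ is an unknown constant and $\Lambda_{t,y}$ is a Bayesian confidence interval around its current estimate $y$. To solve it, they replace the constant by an adapted process that stays in all the future confidence intervals. The set of models then becomes rectangular in the sense of Chen and Epstein (2002), and the solution is given by a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation. Recursive formulations are also used by Epstein and Schneider (2007), Bielecki et al.\ (2019) and Liang, Liu and Ma (2026). Blanchet et al.\ (2025) avoid rectangularity and let the investor commit at time zero.

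GJL treat the constant-drift problem and the recursive problem as equivalent. Proposition \ref{pre} shows that they differ, and that \eqref{crit} is time-inconsistent. This leaves the original question open: what does an investor do if she believes that the drift is constant, keeps revising her confidence set, and cannot commit?

The standard answer to time inconsistency is consistent planning (Strotz, 1955), developed for ambiguity by Siniscalchi (2011) and for continuous-time control by Bj\"ork, Khapko and Murgoci (2017), among others. The closest work is Guan, Liang and Xia (2023) on smooth ambiguity preferences. They describe equilibria by a family of equations indexed by the drift, an idea that we adopt, and solve a Gaussian case in closed form; see also arXiv:2612.47724 for CRRA utility. Equilibria for stopping problems under ambiguity are studied by Huang and Yu (2021) and Auster, Che and Mierendorff (2024). In the robust equilibrium models of Pun (2018) and Yan\c c (2026), the adverse drift is chosen instant by instant inside a Hamiltonian. We know of no existence or uniqueness theorem for \eqref{crit}. The difficulty is that a continuum of quadratic parabolic equations is coupled through a global minimizer in $\mu$, which need not be unique and may depend discontinuously on the solution.

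We work with one risky asset, CARA utility and wealth-independent feedback strategies, and we impose the equilibrium condition at almost every state. The contributions are the following.

First, an equilibrium exists for every horizon (Theorem \ref{main}). The confidence sets need only be compact, measurable in time and state, and either uniformly bounded or within a bounded distance of a linear estimate. The second case includes the intervals of GJL. The theorem also covers sets of posteriors, such as those obtained by updating a compact set of priors on a bounded interval.

Second, the equilibrium is unique for uniformly bounded confidence sets, including the intervals of GJL truncated at any level. No concavity in $\mu$ and no uniqueness of the worst case is assumed. The same holds for uniformly bounded sets of posteriors ordered by likelihood ratio, and Proposition \ref{nonunique} shows that the order cannot be dropped. We do not prove uniqueness for the untruncated Gaussian intervals.

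Third, we find the limiting shape of all equilibria near the horizon, where the lower endpoint $\mu^{\min}$ of a nondegenerate confidence interval crosses the interest rate $r$ transversally (Theorem \ref{profile}). In the model of GJL, with risk aversion $k$, volatility $\sigma$ and posterior variance $\gamma(t)$, it reads
\begin{equation}\label{introprofile}
\pi\ \approx\ \frac{\mu^{\min}-r}{k\sigma^2}\ \mathbf 1\Big\{\mu^{\min}-r>-\alpha\frac{\gamma(T)}{\sigma}\sqrt{T-t}\Big\},\qquad \alpha=0.6388\ldots,
\end{equation}
on the scale $\mu^{\min}-r=O(\sqrt{T-t})$. The HJBI strategy has the same limit with $\alpha$ replaced by $0$.

Thus the investor sells short in a band where her confidence interval lies almost entirely above $r$. She expects her later selves to be long on balance. Her worst case is then the lowest drift in the interval, which is slightly below $r$, and the best response to that drift is a short position. Recursive models also have a hedging demand in this band, but in GJL it is $O((T-t)^{3/2})$, whereas the short position in \eqref{introprofile} has order $(T-t)^{1/2}$.

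Section 2 formulates the problem. Section 3 solves the equilibrium equation. Section 4 proves admissibility and the verification theorem. Section 5 studies equilibria near the horizon, and Section 6 concludes.

\section{Problem formulation}

\subsection{Financial market}

The horizon is $T>0$ and the interest rate is $r$. The risky asset follows $\mathrm dS_t=S_t(\mu\dd t+\sigma\dd W_t)$, where $\sigma>0$ is known and $\mu$ is an unknown constant. We use the Sharpe ratio $\theta=(\mu-r)/\sigma$ as the parameter. Observing $S$ amounts to observing
\[
Z_t=Z_0+\theta t+W_t,
\]
where $Z_0$ is a fixed constant. Let $\PP^\theta_{t,z}$ be the law of $Z$ started from $Z_t=z$. We omit the superscript when $\theta=0$, and we write $\tau=T-t$ throughout.

The utility is $U(x)=-e^{-kx}/k$ with $k>0$. If $\pi$ is the amount held in the risky asset, put $p=k\sigma e^{r\tau}\pi$. Wealth then satisfies $\mathrm d(ke^{r\tau}X_t)=p\dd Z_t$. Hence the expected utility under $\theta$, starting from wealth $x$, equals $U(xe^{r\tau})L(t,z,\theta)$, where
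\[
L(t,z,\theta)=\E^\theta_{t,z}\exp\Big(-\int_t^Tp\dd Z\Big).
\]

\subsection{State-dependent confidence sets}

GJL start from the prior $\mu\sim N(y_0,\sigma_0^2)$. Put $t_0=\sigma^2/\sigma_0^2$ and $Z_0=t_0(y_0-r)/\sigma$. The posterior variance of $\mu$ is $\gamma(t)=\sigma^2/(t+t_0)$, and their confidence interval, written for $\theta$, is
\begin{equation}\label{gauss}
\Lambda(t,z)=\Big[\frac z{t+t_0}-\frac a{\sqrt{t+t_0}},\ \frac z{t+t_0}+\frac a{\sqrt{t+t_0}}\Big],\qquad a\ge0 .
\end{equation}

More generally, a \emph{belief rule} is a Borel measurable correspondence $(t,z)\mapsto\CC(t,z)$ whose values are nonempty weakly compact sets of probability measures on $\R$. A compact confidence set $\Lambda(t,z)$ is identified with $\{\delta_\theta:\theta\in\Lambda(t,z)\}$. We always assume one of the following, for some $K>0$.
\begin{itemize}
\item[(A1)] Every $\nu\in\CC(t,z)$ is supported in $[-K,K]$.
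\item[(A2)] Every $\nu\in\CC(t,z)$ is supported in $[\kappa(t)z-K,\ \kappa(t)z+K]$, where $\kappa:[0,T]\to(0,\infty)$ is Lipschitz.
\end{itemize}
The intervals \eqref{gauss} satisfy (A2), and their projections onto $[-K,K]$ satisfy (A1).

Write $\nu\preceq\tilde\nu$ if the two measures have densities $f,\tilde f$ with respect to a common measure such that $f(\theta_1)\tilde f(\theta_2)\ge f(\theta_2)\tilde f(\theta_1)$ whenever $\theta_1<\theta_2$. This is the likelihood-ratio order. A belief rule is \emph{ordered} if any two members of each $\CC(t,z)$ are comparable. Confidence sets are always ordered. For a positive continuous function $G$, put
\[
\langle\phi\rangle_{G,\nu}=\int\phi\,G\dd\nu\Big/\int G\dd\nu .
\]
The order survives reweighting by $G$ and implies stochastic order. Therefore
\begin{equation}\label{lr}
\nu\preceq\tilde\nu\ \text{ and $\phi$ nondecreasing}\quad\Longrightarrow\quad\langle\phi\rangle_{G,\nu}\le\langle\phi\rangle_{G,\tilde\nu},
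\end{equation}
with strict inequality if $\phi$ is strictly increasing and $\nu\neq\tilde\nu$.

\subsection{Robust portfolio selection}

Since $U<0$, the investor at $(t,z)$ wishes to minimize
\[
J(t,z;p)=\max_{\nu\in\CC(t,z)}\int L(t,z,\theta)\,\nu(\mathrm d\theta).
\]
For confidence sets this is Criterion \eqref{crit}.

\begin{definition}
A Borel function $p:[0,T]\times\R\to\R$ is an \emph{admissible strategy} if it is locally bounded, $\int_t^\cdot p(s,Z_s)\dd Z_s$ is a $\PP_{t,z}$-martingale for every $(t,z)$, and $L(\cdot,\cdot,\theta)$ is finite and continuous for every real $\theta$.
\end{definition}

Every bounded Borel function is admissible. We identify strategies that agree almost everywhere.

\begin{proposition}\label{pre}
Let $\Lambda(t,z)$ be an interval, and let $\theta^\circ=\theta^\circ(t,z)$ be its point nearest to $0$. The minimum of $J(t,z;p)$ over admissible $p$ is $e^{-(\theta^\circ)^2\tau/2}$. It is attained only when $p$ equals the constant $\theta^\circ(t,z)$ a.e.\ on $[t,T]\times\R$.
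\end{proposition}

\begin{proof}
By Girsanov's theorem and Jensen's inequality,
\[
L(t,z,\theta^\circ)=e^{-(\theta^\circ)^2\tau/2}\,\E_{t,z}\exp\Big(\int_t^T(\theta^\circ-p)\dd Z\Big)\ge e^{-(\theta^\circ)^2\tau/2},
\]
with equality only if $p=\theta^\circ$ a.e. For that strategy, $L=e^{((\theta^\circ)^2/2-\theta^\circ\theta)\tau}$, and $\theta^\circ\theta\ge(\theta^\circ)^2$ on $\Lambda(t,z)$.
\end{proof}

So under \eqref{gauss} successive selves want different strategies. In our variables, the value and the strategy found by GJL (their Proposition 3.2 and formula (3.6)) are $e^f$ and
\begin{equation}\label{hjbi}
p^{\rm H}=\theta^\circ+f_z,\qquad\text{where}\quad f(t,z)=-\tfrac12\,\E_{t,z}\int_t^T\theta^\circ(s,Z_s)^2\dd s .
\end{equation}
If $0\in\Lambda(t,z)$ and $t<T$, then $e^f<1=\min_pJ$. No admissible strategy then achieves the recursive value under \eqref{crit}.

\subsection{Equilibrium strategies}

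Fix $(t,z)$ with $t<T$, a number $\bar p$ and a small $h>0$. Let $\rho_h=(t+h)\wedge\inf\{s\ge t:|Z_s-z|\ge1\}$. The strategy $p^{h,\bar p}$ holds $\bar p$ on $[t,\rho_h)$ and follows $p$ afterwards. Stopping keeps its loss finite when $p$ is unbounded.

\begin{definition}
An admissible strategy $p$ is an \emph{equilibrium} if, for almost every $(t,z)$ and every $\bar p\in\R$,
\[
\liminf_{h\downarrow0}\frac{J(t,z;p^{h,\bar p})-J(t,z;p)}h\ge0 .
\]
\end{definition}

\section{Equilibrium equation and related solution}

The equation for $L$ contains $p^2$, which is not continuous under weak limits. We remove this term by passing to the ratio $G=L(\theta)/L(0)$ and to the unknown $\xi=p-\partial_z\log L(0)$. This section solves the resulting problem for $\xi$, and Section 4 returns to $p$. We often display only the argument $\theta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

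\subsection{The equation}

Let $\HH=\partial_t+\frac12\partial_{zz}$. Let $\WW$ be the set of functions in $W^{1,2}_q([0,T]\times I)$ for all $q<\infty$ and all bounded intervals $I$. It\^o's formula holds on $\WW$ (Krylov, 1980, Section 2.10). We use three facts from linear theory.

\begin{itemize}
\item[(P1)] Let $f\in\WW$ solve $\HH f+b_1f_z+b_0f=F$ with locally bounded coefficients, and let $I\Subset I'$. The $W^{1,2}_q$ norm of $f$ over $I$ is at most $C(\sup|f|+\|F\|_{L^q}+\|f(T,\cdot)\|_{C^2})$, with norms taken over $I'$. The constant depends on the coefficients only through their bounds. For $q>3$ this controls H\"older norms of $f$ and $f_z$. For real coefficients, the Dirichlet problem with continuous data has a solution, given by the Feynman--Kac formula. See Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Chapter IV).

\item[(P2)] A nonnegative weak solution of $\HH f+(bf)_z=0$ satisfies $f(t,z)\ge cf(t',z)$ for $t<t'<T$. Here $c$ depends only on $\sup|b|$, $T$ and lower bounds for $t'-t$ and $T-t'$. This is Harnack's inequality (Aronson and Serrin, 1967).

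\item[(P3)] On a strip $[t_1-h,t_1]\times\R$, put $\|F\|_*=\sup_j\|F\|_{L^6([t_1-h,t_1]\times[j,j+1])}$. Suppose that $f$ and $f_z$ are bounded, $f(t_1,\cdot)=0$, and $\HH f+b_1f_z+b_0f=(F_1)_z+F_0$ with bounded complex coefficients. If $h$ is small in terms of the coefficient bounds, then
\[
h^{-1/4}\sup|f|+\|f_z\|_*\le C(\|F_1\|_*+\|F_0\|_*).
\]
\end{itemize}
To obtain (P3) when $b_0=b_1=0$, write $f$ as a heat potential. H\"older's inequality gives the bound on $f$. The Calder\'on--Zygmund estimate and the Gaussian tails of the kernel give $\|f_z\|_*\le C\|F_1\|_*+Ch^{1/2}\|F_0\|_*$. The lower-order terms are then absorbed for small $h$.

Call a locally bounded Borel function $\xi$ \emph{regular} if two conditions hold. First, $\exp(-\int_t^T\xi\dd Z-\frac12\int_t^T\xi^2\dd s)$ has $\PP_{t,z}$-mean one for all $(t,z)$. It then defines a law $\Q_{t,z}$ under which $Z$ has drift $-\xi$. Second,
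\[
v(t,z,\theta)=\E^{\Q}_{t,z}\,e^{\theta Z_T}
\]
is finite and continuous in $(t,z)$ for all real $\theta$. By the strong Markov property and (P1), $v(\theta)\in\WW$ and
\begin{equation}\label{v}
\HH v-\xi v_z=0,\qquad v(T,z,\theta)=e^{\theta z}.
\end{equation}
Since $|v(\theta)|\le v(\operatorname{Re}\theta)$, this extends to complex $\theta$, and $v$ is entire in $\theta$ with values in the local Sobolev spaces.

A locally bounded $\xi$ with $\xi\sgn z\ge-C$ is regular, and $v$ is then the only solution of \eqref{v} in $\WW$ with exponential growth. Indeed, for each $n$, the function $e^{C_n\tau}\cosh(nz)$ is a supersolution for some $C_n$. So the diffusion does not explode and $\sup_s|Z_s|$ has all exponential moments, which allows us to remove the localization in the Feynman--Kac formula.

For regular $\xi$ define
\[
G=v\,e^{-\theta z-\theta^2\tau/2},\qquad\text{and, for real $\theta$,}\qquad D=\log v,\quad w=D_z,\quad M=D_\theta .
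\]
Then $D(0)=w(0)=0$, $wG=\theta G+G_z$, and
\begin{align}
&\LL_\theta G=0,\qquad\text{where }\ \LL_\theta=\HH+(\theta-\xi)\partial_z-\theta\xi,\label{G}\\
&2\HH D=\xi^2-(\xi-w)^2,\qquad \HH M+(w-\xi)M_z=0.\label{D}
\end{align}
Let $\Q^\theta_{t,z}$ have density $e^{\theta Z_T}/v$ with respect to $\Q_{t,z}$. Under this law $Z$ has drift $w(\theta)-\xi$, and the mean of $Z_T$ is $M$.

Let $\mathcal N(t,z)$ be the set of maximizers of $\int G\dd\nu$ over $\CC(t,z)$; these are the worst-case beliefs. Let $w^-(t,z)$ and $w^+(t,z)$ be the minimum and maximum of $\langle w\rangle_{G,\nu}$ over $\nu\in\mathcal N(t,z)$. Both are measurable by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). The \emph{equilibrium equation} asks for a regular $\xi$ such that
\begin{equation}\label{E}
w^-\le\xi\le w^+\qquad\text{a.e.\ on }[0,T]\times\R .
\end{equation}

\subsection{A priori estimates}

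\begin{lemma}\label{mono}
For regular $\xi$, we have $w_\theta\ge0$. If $\xi$ is bounded, then $G$ and $G_z$ are bounded for $\theta$ in bounded subsets of $\mathbb C$, and $G$ and $w_\theta$ lie in $[c,C]$ for $\theta\in[-K,K]$. These bounds depend on $\xi$ only through $\sup|\xi|$.
\end{lemma}

\begin{proof}
Run two independent $\Q^\theta$-diffusions from $z<z'$, and let them move together once they meet. This shows $M(t,z,\theta)\le M(t,z',\theta)$, so $w_\theta=M_z\ge0$.

If $\xi$ is bounded, then $|\log G|\le|\theta|\,T\sup|\xi|$ for real $\theta$. By (P1) and Cauchy's formula, $G$, $G_z$ and their $\theta$-derivatives are bounded and uniformly H\"older continuous. The same then holds for $w$ and $w_\theta$. Since $w_\theta=1$ at time $T$, we have $w_\theta\ge1/2$ on a fixed strip next to $T$. By \eqref{D}, $w_\theta$ is a weak solution of $\HH f+((w-\xi)f)_z=0$. So (P2) extends the lower bound to all times.
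\end{proof}

Let $\theta_1<\theta_2$ and $H=D(\theta_2)-D(\theta_1)$. By \eqref{D},
\begin{equation}\label{H}
|\HH H|\le\tfrac12H_z^2\qquad\text{a.e.\ on }\{w(\theta_1)\le\xi\le w(\theta_2)\}.
\end{equation}
By Lemma \ref{mono}, a bound on $H_z$ controls the whole family between $\theta_1$ and $\theta_2$. We obtain such a bound by the doubling method of Kruzhkov (1967).

\begin{lemma}\label{grad}
Let $H\in\WW$ with $H(T,\cdot)$ affine. If $|H|\le N$ and $|\HH H|\le\frac12H_z^2$ on $[0,T]\times[z_1-2,z_1+2]$, then $|H_z(t,z_1)|\le C(N)$ for all $t$.
\end{lemma}

\begin{proof}
Extend $H$ beyond $T$ as a constant in time, and move the point $(t,z_1)$ to the origin. Since $H_z$ is continuous, mollification reduces the claim to a smooth $H$ with $|\HH H|\le\frac12H_z^2+1$ on $[0,1]\times[-1,1]$. For $\delta\in(0,1)$ let $\phi(u)=\frac14\log(1+e^{8N}u/\delta)$. Then $\phi(\delta)\ge2N$, $\phi''=-4\phi'^2$, and $\phi'\ge1/(8\delta)$ on $[0,\delta]$. Consider
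\[
\Psi=H(t,x)-H(t,y)-\phi(x-y)-2N(t+x^2+y^2)
\]
for $0\le t\le1$, $|x|,|y|\le1$ and $0\le x-y\le\delta$. It is nonpositive on every face of this set, except possibly $t=0$. At a positive maximum we would have $|H_z|\le\phi'+4N$ at both $x$ and $y$, and hence
\[
0\ge\Psi_t+\tfrac12(\Psi_{xx}+\Psi_{yy})\ge4\phi'^2-(\phi'+4N)^2-6N-2 .
\]
This is false for $\delta=\delta(N)$ small. Thus $\Psi\le0$, and $H_z(0,0)\le\phi'(0)$. The same argument applies to $-H$.
\end{proof}

\begin{lemma}\label{apriori}
Let $\xi$ be regular.
\begin{itemize}
\item[(i)] If $w(-K)\le\xi\le w(K)$ a.e., then $|\xi|\le K_0$ and $|w(\theta)|\le K_0$ for $\theta\in[-K,K]$, where $K_0$ depends only on $K$ and $T$.
\item[(ii)] If $z(\xi-w(\theta))\ge0$ a.e.\ on $\{|z|\ge d\}$, then $|M(t,z,\theta)|\le d+|z|+\sqrt T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $H=D(K)-D(-K)$. The drift of $Z$ is nonpositive under $\Q^{-K}$ and nonnegative under $\Q^K$. Hence
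\[
e^{H}=\E^{\Q^{-K}}e^{2KZ_T}\le e^{2Kz+2K^2\tau},\qquad e^{-H}=\E^{\Q^{K}}e^{-2KZ_T}\le e^{-2Kz+2K^2\tau}.
\]
By \eqref{H}, Lemma \ref{grad} applies to $H-2Kz_1$ for every $z_1$, with $N=4K+2K^2T$. It bounds $H_z=w(K)-w(-K)$. Since $w$ is nondecreasing in $\theta$ and $w(0)=0$, the claim follows.

(ii) Under $\Q^\theta$, the process $(|Z_s|-d)_+^2-s$ is a local supermartingale that is bounded below. So $\E^{\Q^\theta}(|Z_T|-d)_+^2\le z^2+T$.
\end{proof}

Under (A2), put $d(\theta)=(|\theta|+K)/\min\kappa$. For $z\ge d(\theta)$ all beliefs are supported in $[\theta,\infty)$, and for $z\le-d(\theta)$ in $(-\infty,\theta]$. So every solution of \eqref{E} satisfies the hypothesis of (ii) with $d=d(\theta)$. Integrating in $\theta$ gives
\begin{equation}\label{Dbound}
|D(\theta_2)-D(\theta_1)|\le C|\theta_2-\theta_1|\,(1+|z|+|\theta_1|+|\theta_2|).
\end{equation}

\subsection{Existence}

\begin{theorem}\label{exist}
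Under (A1) or (A2), equation \eqref{E} has a solution.
\end{theorem}

\begin{proof}
We start with a closure property. Let $\xi_n$ and $\xi$ be regular, and suppose that $v_n\to v$ and $\partial_zv_n\to v_z$ locally uniformly in $(t,z,\theta)$. A limit of worst-case beliefs is a worst-case belief, so
\begin{equation}\label{usc}
w^-\le\liminf_nw_n^-,\qquad\limsup_nw_n^+\le w^+\qquad\text{pointwise}.
\end{equation}

\emph{Case (A1).} Let $\mathcal K=\{\xi\in L^\infty:|\xi|\le K_0\}$. It is convex, and it is compact and metrizable in the weak* topology. Let $[\,\cdot\,]$ denote projection onto $[-K_0,K_0]$, and define
\[
\Gamma(\xi)=\{\eta\in\mathcal K:[w^-]\le\eta\le[w^+]\ \text{a.e.}\},
\]
with $w^\pm$ computed from $\xi$. These sets are nonempty and convex.

Let $\xi_n\to\xi$ in $\mathcal K$. By (P1), every subsequence of $(v_n,\partial_zv_n)$ has a locally uniformly convergent further subsequence. Equation \eqref{v} is linear in $\xi$, so the limit solves it. The limit has exponential growth and therefore equals $(v,v_z)$. By \eqref{usc} and Fatou's lemma, $\Gamma$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives $\xi\in\Gamma(\xi)$.

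The projection moves $w^\pm$ towards $0=w(0)$, so $w(-K)\le\xi\le w(K)$. Lemma \ref{apriori}(i) then gives $|w^\pm|\le K_0$. The projection is thus inactive, and $\xi$ solves \eqref{E}.

\emph{Case (A2).} The rule $\CC_n(t,z)=\CC(t,(-n)\vee z\wedge n)$ satisfies (A1) with a larger constant. Let $\xi_n$ be a solution for it. The derivation of \eqref{Dbound} applies to $D_n$ once $n\ge d(\theta_1)\vee d(\theta_2)$, with $C$ independent of $n$. In particular, on each compact set of $(t,z,\theta)$, the functions $D_n$ are uniformly bounded for large $n$.

Over a bounded $z$-interval, all beliefs are supported in some $[-\Theta,\Theta]$ independent of $n$. Lemma \ref{grad}, applied to $D_n(\Theta)-D_n(-\Theta)$, shows that the $\xi_n$ are locally uniformly bounded. Along a diagonal subsequence, $\xi_n\to\xi$ weak* on compact sets and $(v_n,\partial_zv_n)$ converges locally uniformly.

We have $z\xi\ge0$ for $|z|\ge d(0)$, so $\xi$ is regular. The limit of $v_n$ solves \eqref{v} and has exponential growth by \eqref{Dbound}, so it equals $v$. On each compact set $\CC_n=\CC$ for large $n$. Hence \eqref{usc} and Fatou's lemma give \eqref{E}.
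\end{proof}

\subsection{Uniqueness}

Worst-case beliefs can jump under a small change of $G$, so we do not estimate how far they move. We show instead that they move in a known direction wherever two solutions are far apart.

\begin{theorem}\label{unique}
If (A1) holds and the belief rule is ordered, then \eqref{E} has only one solution, up to null sets.
\end{theorem}

\begin{proof}
Let $\xi$ and $\tilde\xi$ be solutions, and mark the objects built from $\tilde\xi$ by a tilde. Both solutions are bounded by $K_0$, by Lemma \ref{apriori}(i). All constants below depend only on $K$ and $T$. Suppose that $\xi=\tilde\xi$ a.e.\ after time $t_1$, which is trivially so for $t_1=T$. It suffices to prove equality on $[t_1-h,t_1]\times\R$ for all $h\le t_1$ below a fixed threshold.

Put $\lambda=w_\theta(0)=M_z(0)$, so that $c\le\lambda\le C$, and put $\psi=\tilde M(0)-M(0)$. The functions $\psi$ and $\psi_z$ are bounded, and \eqref{D} gives
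\begin{equation}\label{psi}
\HH\psi-\tilde\xi\psi_z=(\tilde\xi-\xi)\lambda,\qquad\psi(t_1,\cdot)=0 .
\end{equation}
Let $\eps$ be the supremum of $|\psi|$ on the strip. By \eqref{psi} it is enough to show $\eps=0$. Suppose that $\eps>0$.

\emph{Step 1: a regular ratio.} For complex $\theta$ with $|\theta|\le K+1$, let $R=(\theta G+G_z)/\lambda$. We claim that $R$ is bounded in $W^{1,2}_6([0,T]\times[j,j+1])$, uniformly in $j$ and $\theta$.

This holds for any drift bounded by $K_0$. Suppose first that the drift is smooth. Both $v_z$ and $\lambda$ solve $\HH f=(\xi f)_z$. So their ratio $\chi=v_z/\lambda$ satisfies
\[
\HH\chi=(\xi-\lambda_z/\lambda)\chi_z,\qquad\chi(T,z)=\theta e^{\theta z},
\]
in which no derivative of $\xi$ appears. By (P1) and Lemma \ref{mono}, $\lambda_z$ and $e^{-\theta j}\chi_z$ are bounded in $L^{12}([0,T]\times[j-1,j+2])$, and $e^{-\theta j}\chi$ is bounded there. Another application of (P1) bounds $e^{-\theta j}\chi$ in $W^{1,2}_6$. Since $R=\chi e^{-\theta z-\theta^2\tau/2}$, the claim follows. The bound depends only on $K$ and $T$, so it passes to measurable drifts by mollification. In particular, $R$ and $R_z$ are bounded.

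\emph{Step 2: the difference is nearly a multiple of $\psi$.} Let $\Delta=\tilde G-G-R\psi$. By \eqref{G} and \eqref{psi},
\begin{align*}
\tilde\LL_\theta(\tilde G-G)&=(\tilde\xi-\xi)\lambda R,\\
\tilde\LL_\theta(R\psi)&=(\tilde\xi-\xi)\lambda R+(\theta R+R_z)\psi_z+\psi\,\tilde\LL_\theta R .
\end{align*}
The term containing $\tilde\xi-\xi$ cancels, and we are left with
\[
\tilde\LL_\theta\Delta=-\big((\theta R+R_z)\psi\big)_z+\big(\theta R_z+R_{zz}-\tilde\LL_\theta R\big)\psi,\qquad\Delta(t_1,\cdot)=0 .
\]
By Step 1 and (P3), $\sup|\Delta|\le Ch^{1/4}\eps$ and $\|\Delta_z\|_*\le C\eps$ whenever $|\theta|\le K+1$. The function $\Delta$ is entire in $\theta$. Cauchy's formula on the circle $|\theta|=K+1$ therefore gives
\begin{equation}\label{Delta}
\sup_{|\theta|\le K}\big(|\Delta|+|\Delta_\theta|\big)\le Ch^{1/4}\eps,\qquad\|F\|_*\le C\eps\quad\text{for }F=\sup_{|\theta|\le K}|\Delta_z| .
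\end{equation}

\emph{Step 3: the worst cases are ordered.} For $\theta\in[-K,K]$,
\[
\frac{\tilde G}G=1+\frac\psi\lambda\,w+\frac\Delta G .
\]
At a point where $\psi>\eps/2$, the $\theta$-derivative of this ratio is at least $(c-Ch^{1/4})\eps$, by Lemma \ref{mono} and \eqref{Delta}. For small $h$ the ratio is thus strictly increasing in $\theta$.

We now argue as in monotone comparative statics (Topkis, 1978). Let $\nu\in\mathcal N$ and $\tilde\nu\in\tilde{\mathcal N}$ at such a point. Their optimality gives
\[
\langle\tilde G/G\rangle_{G,\tilde\nu}=\frac{\int\tilde G\dd\tilde\nu}{\int G\dd\tilde\nu}\ge\frac{\int\tilde G\dd\nu}{\int G\dd\nu}=\langle\tilde G/G\rangle_{G,\nu}.
\]
The two measures are comparable, so the strict form of \eqref{lr} forces $\nu\preceq\tilde\nu$. Choose $\nu$ attaining $w^+$ and $\tilde\nu$ attaining $\tilde w^-$. By \eqref{E} and \eqref{lr},
\[
\tilde\xi-\xi\ \ge\ \langle\tilde w\rangle_{\tilde G,\tilde\nu}-\langle w\rangle_{G,\nu}\ \ge\ \langle\tilde w\rangle_{\tilde G,\nu}-\langle w\rangle_{G,\nu}.
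\]
Recall that $\langle w\rangle_{G,\nu}=\int(\theta G+G_z)\dd\nu/\int G\dd\nu$. It follows that, a.e.\ on $\{\psi>\eps/2\}$,
\begin{equation}\label{oneside}
\tilde\xi-\xi\ge-C\sup_{\theta\in[-K,K]}\big(|\tilde G-G|+|\tilde G_z-G_z|\big)\ge-C(|\psi_z|+\eps+F).
\end{equation}

\emph{Step 4: a maximum principle.} By \eqref{psi} and \eqref{oneside}, we have $\HH\psi+b\psi_z\ge-C(\eps+F)$ a.e.\ on $\{\psi>\eps/2\}$, where $b=C\sgn\psi_z$. Start the diffusion with drift $b$ in this set, and stop it when $\psi$ falls to $\eps/2$. This happens before $t_1$. It\^o's formula, Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\psi(t,z)\le\frac\eps2+C\Big(h\,\E_{t,z}\int_t^{t_1}(\eps+F)^2(s,Z_s)\dd s\Big)^{1/2}\le\frac\eps2+Ch^{1/2}\eps .
\]
The last step is H\"older's inequality: the $L^{3/2}$ norms of the heat kernel over the rectangles $[t,t_1]\times[j,j+1]$ have a bounded sum.

On $\{\psi<-\eps/2\}$ the ratio $\tilde G/G$ is strictly decreasing, and the same argument bounds $-\psi$. Hence $\eps\le(\frac12+Ch^{1/2})\eps$, which is false for small $h$.
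\end{proof}

\section{Equilibrium solution}

\subsection{Admissibility of the candidate strategy}

\begin{proposition}\label{adm}
\begin{itemize}
\item[(i)] Let $p$ be admissible, and let $g=\log L(0)$. Then $g\in\WW$, the function $\xi=p-g_z$ is regular, and $L=e^gG$. At every $(t,z)$ where the right side is finite,
\begin{equation}\label{g}
g(t,z)=\tfrac12\,\E_{t,z}\int_t^T\xi(s,Z_s)^2\dd s .
\end{equation}
\item[(ii)] Let $\xi$ solve \eqref{E}, and define $g$ by \eqref{g}. Then $g\le Ce^{C|z|}$, the strategy $p=\xi+g_z$ is admissible, and $L=e^gG$. Under (A1), $p$ is bounded.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By the strong Markov property, Girsanov's theorem and (P1), $L(\theta)\in\WW$ and
\begin{equation}\label{L}
\HH L+(\theta-p)L_z+(\tfrac12p^2-\theta p)L=0 .
\end{equation}
At $\theta=0$ this says $\HH g=-\frac12\xi^2$. Since $g(T,\cdot)=0$, It\^o's formula gives
\begin{equation}\label{gain}
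-\int_t^Tp\dd Z=g(t,z)-\int_t^T\xi\dd Z-\frac12\int_t^T\xi^2\dd s .
\end{equation}
Exponentiating shows that $\xi$ is regular and that $L=e^gG$. Taking expectations gives \eqref{g}.

(ii) Under (A1), $\xi$ is bounded, and therefore so are $g$ and $g_z$.

Under (A2), fix $(t,z)$ and let $\theta_1=\kappa(t)z-K-1$ and $\theta_2=\kappa(t)z+K+1$. Let $\rho$ be the first time at which $|\kappa(s)Z_s-\kappa(t)z|=1$, capped at $T$. Before $\rho$ we have $w(\theta_1)\le\xi\le w(\theta_2)$ and $|Z_s|\le C(1+|z|)$. Put $H=D(\theta_2)-D(\theta_1)$. By \eqref{Dbound}, before $\rho$,
\[
|H|\le N:=C(1+|z|),\qquad|D(\theta_1)|\le C(1+z^2).
\]
By \eqref{H}, $\HH e^{2H}\ge e^{2H}H_z^2$, so $\E_{t,z}\int_t^\rho H_z^2\dd s\le e^{4N}$. By \eqref{D}, $\xi^2\le H_z^2+2\HH D(\theta_1)$. It\^o's formula now gives
\[
\E_{t,z}\int_t^\rho\xi^2\dd s\le Ce^{C|z|}.
\]
Restart at $\rho$ and repeat until $T$. Let $\Xi$ be the $\frac13$-H\"older seminorm of $s\mapsto\kappa(s)Z_s$. Each completed round lasts at least $\Xi^{-3}$, so there are at most $1+T\Xi^3$ rounds. The moments of $\Xi$ grow polynomially in $|z|$. Hence
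\[
g(t,z)\le C\,\E_{t,z}\big[(1+T\Xi^3)\,e^{C\sup_s|Z_s|}\big]\le Ce^{C|z|}.
\]

In both cases, truncating $\xi^2$ and applying (P1) shows that $g\in\WW$ and $\HH g=-\frac12\xi^2$. The integral $\int\xi\dd Z$ is a square-integrable martingale. The integral $\int_t^sg_z\dd Z=g(s,Z_s)-g(t,z)+\frac12\int_t^s\xi^2\dd u$ is a martingale by \eqref{g} and the Markov property. Finally, \eqref{gain} holds, so $L=e^gG$ is finite and continuous.
\end{proof}

\subsection{Verification theorem}

\begin{theorem}\label{main}
Let $T>0$, and let the belief rule satisfy (A1) or (A2). The map $\xi\mapsto p=\xi+g_z$, with $g$ given by \eqref{g}, is a bijection from the solutions of \eqref{E} onto the equilibria. Consequently:
\begin{itemize}
\item[(i)] An equilibrium exists. In particular, one exists for the intervals \eqref{gauss}, for every $a\ge0$.
\item[(ii)] If (A1) holds and the rule is ordered, the equilibrium is unique up to null sets, and it is bounded. This applies to every measurable family of nonempty compact confidence sets $\Lambda(t,z)\subset[-K,K]$.
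\end{itemize}
\end{theorem}

\begin{proof}
Let $p$ be admissible, with $\xi$ as in Proposition \ref{adm}(i). Let $L^{h,\bar p}$ be the loss of $p^{h,\bar p}$. By the strong Markov property, It\^o's formula and \eqref{L},
\[
L^{h,\bar p}(t,z,\theta)-L(t,z,\theta)=\E^\theta_{t,z}\int_t^{\rho_h}e^{-\bar p(Z_s-z)}\,L\cdot\Big[(\bar p-p)(p-g_z-w)+\tfrac12(\bar p-p)^2\Big](s,Z_s,\theta)\dd s .
\]
Here we used $L_z/L=g_z+w-\theta$. The functions $L$, $g_z$ and $w$ are jointly continuous.

Almost every $(t,z)$ is a Lebesgue point of $p$ for parabolic cylinders. At such a point,
\[
\frac1h\,\E^\theta_{t,z}\int_t^{\rho_h}|p(s,Z_s)-p(t,z)|\dd s\to0
\]
uniformly for bounded $\theta$. To see this, fix $\delta>0$. On $\{s-t\ge\delta h,\ |Z_s-z|\le\sqrt h/\delta\}$ the transition density is at most $(\delta h)^{-1/2}$, and the Lebesgue property applies. The complement contributes $O(\delta)$, since $p$ is locally bounded. Therefore, uniformly for bounded $\theta$,
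\[
L^{h,\bar p}=L+hL\big[(\bar p-p)(\xi-w)+\tfrac12(\bar p-p)^2\big]+o(h).
\]

Since $L=e^gG$, the maximizers of $\int L\dd\nu$ over the compact set $\CC(t,z)$ are the members of $\mathcal N(t,z)$. The one-sided derivative of a maximum is the largest derivative among the maximizers. Hence
\[
\lim_{h\downarrow0}\frac{J(t,z;p^{h,\bar p})-J(t,z;p)}h=J(t,z;p)\Big[\max_\pm\,(\bar p-p)(\xi-w^\pm)+\tfrac12(\bar p-p)^2\Big].
\]
This is nonnegative for all $\bar p$ if and only if $w^-\le\xi\le w^+$. So $p$ is an equilibrium if and only if $\xi$ solves \eqref{E}. Proposition \ref{adm} now gives the bijection, and Theorems \ref{exist} and \ref{unique} give (i) and (ii).
\end{proof}

\subsection{The case $a=0$}

When $a=0$ in \eqref{gauss}, each self takes her current estimate to be the true drift. Let
\[
\beta(t)=\Big(1+\log\frac{T+t_0}{t+t_0}\Big)^{-1},\qquad\xi=\frac{\beta(t)z}{t+t_0}.
\]
Since $\beta'=\beta^2/(t+t_0)$, the variable $Z_T$ is Gaussian under $\Q_{t,z}$, with mean $\beta(t)z$ and a variance that does not depend on $z$. So $w=\beta\theta$, and \eqref{E} holds. The corresponding equilibrium is
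\[
p(t,z)=\frac{\beta(t)z}{t+t_0}+z\int_t^T\frac{\beta(s)^2}{(s+t_0)^2}\dd s .
\]
For fixed $t$ and $z\ne0$, it decays like $1/\log T$ as $T\to\infty$. The strategy \eqref{hjbi} is then the Bayesian one, $z/(T+t_0)$, which decays like $1/T$.

\section{Analysis near the horizon}

\subsection{Expansion in the drift}

For regular $\xi$, let
\[
A(t,z)=z-M(t,z,0)=\E^\Q_{t,z}\int_t^T\xi\dd s .
\]
It measures the cumulative position expected of later selves. Since $G(0)=1$ and $G_\theta(0)=-A$, we can write
\[
G=1-\theta A-\theta^2B,
\]
with $B(t,z,\theta)$ entire in $\theta$. Both $A$ and $B$ vanish at time $T$, and \eqref{G} gives
\begin{equation}\label{AB}
\LL_0A=-\xi,\qquad\LL_\theta B=\xi A-A_z .
\end{equation}

\begin{lemma}\label{small}
If $f\in\WW$, $f(T,\cdot)=0$ and $\LL_\theta f=O(\tau^j)$ with $j\ge0$, then $f=O(\tau^{j+1})$ and $f_z=O(\tau^{j+1/2})$, all locally uniformly in $z$. Consequently, locally uniformly in $z\in\R$ and $\theta\in\mathbb C$,
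\[
A=O(\tau),\qquad A_z=O(\tau^{1/2}),\qquad B=O(\tau^{3/2}),\qquad B_z=O(\tau),
\]
and $w=\theta\,(1+O(\tau^{1/2}))$ for real $\theta$.
\end{lemma}

\begin{proof}
Multiplication by $e^{\theta z+\theta^2\tau/2}$ reduces the first claim to $\theta=0$. Apply It\^o's formula under $\Q$, stopped at distance one from $z$. The exit probability is $O(e^{-c/\tau})$, so $f=O(\tau^{j+1})$. The bound on $f_z$ is (P1), rescaled to a cylinder of width $\sqrt\tau$. The rest follows from \eqref{AB} and $w=\theta+G_z/G$.
\end{proof}

\subsection{The limiting strategy}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\alpha=0.6388\ldots$ be the unique positive root of
\[
\alpha^3\,\Phi(\alpha)=(1-\alpha^2)\,\varphi(\alpha).
\]
We have $\E(u+W_1)_+^2=(u^2+1)\Phi(u)+u\varphi(u)$ and $\E(u+W_1)_+^3=(u^3+3u)\Phi(u)+(u^2+2)\varphi(u)$. So the equation says that $\E(\alpha+W_1)_+^3=3\alpha\,\E(\alpha+W_1)_+^2$. For $s\ge0$ define
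\[
V(s,x)=\Big(xs+\frac{\E(W_s-x)_+^3}{3\,\E(\alpha+W_1)_+^2}\Big)\mathbf 1_{\{x>-\alpha\sqrt s\}},\qquad P(s,x)=x\,\mathbf 1_{\{x>-\alpha\sqrt s\}} .
\]
Then $V=V_x=0$ on the curve $x=-\alpha\sqrt s$. For $s>0$, $V$ is strictly convex in $x$ to the right of the curve, so $V>0$ and $V_x>0$ there. Moreover, $V$ is locally in $W^{1,2}_\infty$, and
\begin{equation}\label{V}
V_s-\tfrac12V_{xx}=P\ge x,\qquad0\le V\le Cs(\sqrt s+|x|).
\end{equation}
Thus $V$ is the value of the stopping problem $\sup_{\rho\le s}\E\int_0^\rho(x+W_u)\dd u$. This problem and its constant are classical; see Miroshnichenko (1975), and Lamberton and Villeneuve (2003) for their role in American options. We use only the properties just listed.

We now add a local assumption.
\begin{itemize}
\item[(A3)] Near a point $(T,z_*)$, the belief rule is a confidence interval $[\ell,\bar\ell]$, where $\ell\in C^1$, $\ell(T,z_*)=0$, $\kappa_*:=\ell_z(T,z_*)>0$ and $\inf\bar\ell>0$.
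\end{itemize}

\begin{theorem}\label{profile}
Assume (A3), together with (A1) or (A2). For every equilibrium $p$, as $\eps\downarrow0$,
\[
\eps^{-1}p(T-\eps^2s,\ z_*+\eps x)\ \longrightarrow\ \kappa_*\,x\,\mathbf 1_{\{x>-\alpha\sqrt s\}}
\]
in $L^\infty$ on every compact subset of $\{s>0,\ x\ne-\alpha\sqrt s\}$.
\end{theorem}

\begin{proof}
Write $p=\xi+g_z$ as in Theorem \ref{main}. Choose $d$ and $\Theta$ so that (A3) holds and $[\ell,\bar\ell]\subset[-\Theta,\Theta]$ for $|z-z_*|\le4d$ and small $\tau$. We work in this region.

By \eqref{E}, almost everywhere $\xi=w(m)$ for some $m$ between the smallest and the largest maximizer of $G$ on $[\ell,\bar\ell]$. By \eqref{AB} and Lemma \ref{small},
\begin{equation}\label{eta}
\eta:=-\HH A=\xi(1-A_z)=m\,(1+O(\sqrt\tau)).
\end{equation}
Let $\bar B(t,z)$ be the supremum of $|B|$ over the complex disc $|\theta|\le\Theta+1$. Cauchy's formula gives
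\begin{equation}\label{Gtheta}
|G_\theta+A|\le C|\theta|\bar B\le C_1\bar B\qquad\text{for }\theta\in[-\Theta,\Theta].
\end{equation}
In particular,
\begin{equation}\label{select}
m=\ell\quad\text{if }A>C_1\bar B,\qquad\qquad m=\bar\ell>0\quad\text{if }A<-C_1\bar B .
\end{equation}

\emph{Step 1: the size of $A$ and $B$.} By Lemma \ref{small}, $C_1\bar B\le C_2\tau^{3/2}$. Start a Brownian motion at $(t,z)$ with $|z-z_*|\le3d$. Stop it when $|A|\le C_2(T-t)^{3/2}$ or when it leaves the region. Until then $A$ keeps its sign. By \eqref{eta} and \eqref{select}, $\eta\le C|\ell|$ if that sign is positive, and $\eta\ge0$ if it is negative. Since $|\ell|\le C(\tau+|z-z_*|)$, It\^o's formula gives
\begin{equation}\label{Abound}
|A|\le C\tau(\sqrt\tau+|z-z_*|).
\end{equation}

Let $\zeta(z)\in[0,1]$ be a smooth cutoff, equal to $1$ for $|z-z_*|\le2d$ and to $0$ for $|z-z_*|\ge3d$. Apply It\^o's formula to $\zeta B$, use \eqref{AB}, and integrate the term $A_z$ by parts against the Gaussian density. For $|z-z_*|\le d$ this gives
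\begin{equation}\label{Brep}
\begin{split}
B(t,z,\theta)={}&\int_0^\tau\E\Big[\frac{W_u}u\,(\zeta A)(t+u,z+W_u)\Big]\dd u\\
&+O\Big(\E_{t,z}\int_t^T\zeta\,\big(|B_z|+|B|+|A|\big)\dd u+e^{-c/\tau}\Big).
\end{split}
\end{equation}
The error is $O(\tau^2)$ by Lemma \ref{small}. Together with \eqref{Abound}, this yields $\bar B\le C\tau^{3/2}(\sqrt\tau+|z-z_*|)$.

Now put $(t,z)=(T-\eps^2s,z_*+\eps x)$, and regard
\[
A^\eps=A/\eps^3,\qquad B^\eps=B/\eps^4,\qquad\eta^\eps=\eta/\eps
\]
as functions of $(s,x)$. Then $A^\eps_s-\frac12A^\eps_{xx}=\eta^\eps$ and $|A^\eps|\le Cs(\sqrt s+|x|)$. Also, $\bar B/\eps^4$ is bounded on compact sets.

\emph{Step 2: $A^\eps\to\kappa_*V$ locally uniformly.} Fix a rectangle $[0,s_1]\times[-n,n]$ and $\delta>0$. On it, $\ell/\eps\to\kappa_*x$ uniformly. By \eqref{eta} and \eqref{select}, for small $\eps$,
\[
\eta^\eps\ge\kappa_*x-\delta,\qquad\eta^\eps\le\kappa_*x+\delta\ \text{ on }\{A^\eps>\delta\},\qquad\eta^\eps\ge0\ \text{ on }\{A^\eps<-\delta\}.
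\]
Where $A^\eps-\kappa_*V>\delta$, the second inequality and \eqref{V} give $\eta^\eps-\kappa_*P\le\delta$. Where $A^\eps-\kappa_*V<-\delta$, we have $\eta^\eps-\kappa_*P\ge-\delta$; this follows from the first inequality if $V>0$ and from the third if $V=0$. Apply It\^o's formula until $|A^\eps-\kappa_*V|\le\delta$ or the path reaches $\pm n$. We obtain
\[
|A^\eps-\kappa_*V|(s,x)\le\delta(1+s_1)+C(1+n)\,\PP\Big(\sup_{u\le s_1}|x+W_u|\ge n\Big),
\]
with $C$ independent of $n$. Let $\eps\to0$, then $\delta\to0$ and $n\to\infty$.

On compact subsets of $\{s>0,\ x>-\alpha\sqrt s\}$, $V$ is bounded away from zero. There \eqref{select} gives $m=\ell$ for small $\eps$, and so $\eta^\eps\to\kappa_*x$ uniformly.

\emph{Step 3: $B^\eps$ has a positive limit.} The functions $\eps B^\eps$ tend to zero locally uniformly. Moreover, $(\partial_s-\frac12\partial_{xx})(\eps B^\eps)=-\HH B/\eps$ is locally bounded, by \eqref{AB} and Lemma \ref{small}. By (P1) and compactness, $\eps B^\eps_x=B_z/\eps^2$ also tends to zero locally uniformly.

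Thus $\eps^{-2}\zeta(|B_z|+|B|+|A|)$ tends to zero locally uniformly, and it is bounded by $Cs$. The error in \eqref{Brep} is therefore $o(\eps^4)$. Step 2, dominated convergence and integration by parts give
\[
B^\eps(s,x,\theta)\longrightarrow\kappa_*\int_0^s\E\,V_x(s-u,x+W_u)\dd u ,
\]
locally uniformly in $(s,x)$ and uniformly in $|\theta|\le\Theta$. The limit is continuous, and it is positive for $s>0$.

\emph{Step 4: the region $x<-\alpha\sqrt s$.} Let $Q$ be a compact subset of $\{s>0,\ x<-\alpha\sqrt s\}$. For small $\eps$ we have, on $Q$, $\ell\le-c\eps$ and $c\eps^4\le B\le\bar B\le C\eps^4$ for $\theta\in[-\Theta,\Theta]$.

Let $\theta$ maximize $G$ on $[\ell,\bar\ell]$. Since $G(\theta)\ge G(0)=1$, we have $-\theta A\ge c\eps^4\theta^2$. If $\theta$ is an endpoint, then $|\theta|\ge c\eps$. Otherwise $G_\theta=0$, and \eqref{Gtheta} gives $|A|\le C\eps^4|\theta|$. These statements hold for every maximizer, so by \eqref{eta},
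\begin{equation}\label{absorb}
-\sgn(A^\eps)\,\eta^\eps\ge c_0\min\{1,\ |A^\eps|/\eps^2\},\qquad|\eta^\eps|\le C|A^\eps|/\eps^2\qquad\text{a.e.\ on }Q .
\end{equation}

Let $\omega=\sup_Q|A^\eps|$, which tends to zero by Step 2. On a cylinder $[s_0-\varrho^2,s_0]\times[x_0-\varrho,x_0+\varrho]\subset Q$, put
\[
\Psi=\omega\varrho^{-2}\big[(x-x_0)^2+s_0-s+2\eps^2/c_0\big].
\]
Then $\Psi\ge|A^\eps|$ on the parabolic boundary, and $\Psi_s-\frac12\Psi_{xx}=-2\omega/\varrho^2$. For small $\eps$, \eqref{absorb} gives $\pm\eta^\eps\le-2\omega/\varrho^2$ wherever $\pm A^\eps>\Psi$. By the maximum principle,
\[
|A^\eps(s_0,x_0)|\le\Psi(s_0,x_0)=\frac{2\omega\eps^2}{c_0\varrho^2}.
\]
Hence $A^\eps=o(\eps^2)$, and by \eqref{absorb} $\eta^\eps\to0$, uniformly on compact subsets of the interior of $Q$.

\emph{Step 5: the term $g_z$.} By \eqref{eta} and Steps 2 and 4, $\xi/\eps$ has the stated limit. In the rescaled variables, $g/\eps^2$ solves the heat equation with zero initial value and source $\frac12\xi^2$. In our region this source is bounded and tends to zero a.e. The Feynman--Kac formula, stopped on leaving the region, gives $g/\eps^2\to0$ locally boundedly. By (P1) and compactness, its $x$-derivative $g_z/\eps$ tends to zero locally uniformly.
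\end{proof}

\begin{corollary}
For the intervals \eqref{gauss} with any $a>0$ and $T>0$, every equilibrium satisfies Theorem \ref{profile} with $z_*=a\sqrt{T+t_0}$ and $\kappa_*=1/(T+t_0)$. The HJBI strategy $p^{\rm H}$ is not an equilibrium.
\end{corollary}

\begin{proof}
Assumption (A3) is immediate. The function $\theta^\circ$ is Lipschitz in $z$ and satisfies $|\theta^\circ|\le C(\tau+|z-z_*|)$. So, in the rescaled variables, $|f_z|\le C\,\E_{t,z}\int_t^T|\theta^\circ|\dd u=O(\eps^3)$. Hence $p^{\rm H}/\eps\to\kappa_*x_+$ locally uniformly. This differs from $\kappa_*P$ on $\{-\alpha\sqrt s<x<0\}$.
\end{proof}

Formula \eqref{introprofile} is this limit in the original variables, since $\mu^{\min}-r=\sigma\ell$ and $\sigma\kappa_*=\gamma(T)/\sigma$.

\subsection{Unordered beliefs}

The same expansion shows that Theorem \ref{main}(ii) needs the order assumption.

\begin{proposition}\label{nonunique}
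For every $T>0$ there is a belief rule that satisfies (A1), has at most two beliefs at each state, and admits two distinct equilibria.
\end{proposition}

\begin{proof}
For small $\delta,\tau_0,\eps>0$, let $\mathcal O=\{0<\tau\le\tau_0,\ |z|\le\delta\sqrt\tau\}$ and $\xi=\eps z\mathbf 1_{\mathcal O}$. This drift is bounded, so the proof of Lemma \ref{small} applies without stopping. With absolute constants, for $|\theta|\le1$ and $\tau\le\tau_0$, it gives
\[
A=O(\eps\tau^{3/2}),\qquad A_z=O(\eps\tau),\qquad B=O(\eps\tau^2),\qquad B_z=O(\eps\tau^{3/2}).
\]
So $\HH A=-\xi+O(\eps\tau^{3/2})$ and $\HH B=-A_z+O(\eps\tau^{3/2})$. Solving these two equations in turn, we get
\[
B=\int_0^\tau\E\big[W_u\,\xi(t+u,z+W_u)\big]\dd u+O(\eps\tau^{5/2})=\eps\tau^2\big[b(z/\sqrt\tau)+O(\sqrt\tau)\big],
\]
where
\[
b(x)=\int_0^1\int_{|y|\le\delta\sqrt{1-u}}y(y-x)\,\frac{e^{-(y-x)^2/(2u)}}{\sqrt{2\pi u}}\dd y\dd u .
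\]
As $\delta\to0$, dominated convergence gives $\delta^{-3}b(x)\to\frac23\int_0^1(1-u)^{3/2}(2\pi u)^{-1/2}\dd u>0$, uniformly for $|x|\le\delta$. Fix $\delta$, and then $\tau_0$, so that $B\ge c\eps\tau^2$ on $\mathcal O$ for $\theta\in[-1,1]$.

On $\mathcal O$, let $m(t,z)$ be the solution of $w(m)=\xi$. It exists and is unique by Lemmas \ref{mono} and \ref{small}, and $|m|\le2\eps\sqrt\tau$. For small $\eps$,
\[
G(m)\ge1-C\eps^2\tau^2>1-c\eps\tau^2\ge\tfrac12\big(G(-1)+G(1)\big).
\]
Let $\CC=\{\delta_m,\ \frac12(\delta_{-1}+\delta_1)\}$ on $\mathcal O$ and $\CC=\{\delta_0\}$ elsewhere. For $\xi$, the worst case on $\mathcal O$ is $\delta_m$, so $\xi$ solves \eqref{E}. For the zero drift we have $G\equiv1$ and $w=\theta$. Every belief is then a worst case, and each $\CC(t,z)$ contains a belief with mean zero. So the zero drift also solves \eqref{E}. Theorem \ref{main} turns the two solutions into distinct equilibria.
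\end{proof}

\section{Conclusions}

Maxmin portfolio selection with a constant drift and a moving confidence set can be solved without making the set of models rectangular. For CARA utility and one risky asset, a wealth-independent feedback equilibrium exists at every horizon under (A1) or (A2). It is unique for uniformly bounded confidence sets, and more generally for uniformly bounded beliefs ordered by likelihood ratio. For the Gaussian intervals, every equilibrium differs from the recursive strategy at leading order near the horizon: the investor sells short before her confidence interval rises above the interest rate, starting at an optimal stopping boundary.

Uniqueness for the untruncated Gaussian intervals remains open, because the constants in Theorem \ref{unique} depend on the bound $K$. Other utilities and several assets also need new ideas. We used CARA utility to remove the term $p^2$, and one dimension to obtain the monotonicity in Lemma \ref{mono}.

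\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aliprantis, C.\,D. and Border, K.\,C. (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.

Aronson, D.\,G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. \emph{Arch. Rational Mech. Anal.} 25.

Auster, S., Che, Y.-K. and Mierendorff, K. (2024). Prolonged learning and hasty stopping: the Wald problem with ambiguity. \emph{Amer. Econ. Rev.} 114.

Bielecki, T.\,R., Chen, T., Cialenco, I., Cousin, A. and Jeanblanc, M. (2019). Adaptive robust control under model uncertainty. \emph{SIAM J. Control Optim.} 57.

Bj\"ork, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21.

Blanchet, J., Cheng, J., Liu, H. and Liu, Y. (2025). Bayesian distributionally robust Merton problem with nonlinear Wasserstein projections. arXiv:2512.01408.

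Chen, Z. and Epstein, L.\,G. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70.

Dow, J. and Werlang, S.\,R.\,C. (1992). Uncertainty aversion, risk aversion, and the optimal choice of portfolio. \emph{Econometrica} 60.

Epstein, L.\,G. and Schneider, M. (2007). Learning under ambiguity. \emph{Rev. Econ. Stud.} 74.

\emph{Equilibrium portfolio selection for smooth ambiguity preferences with CRRA utilities.} Preprint, arXiv:2612.47724.

Garlappi, L., Uppal, R. and Wang, T. (2007). Portfolio selection with parameter and model uncertainty: a multi-prior approach. \emph{Rev. Financ. Stud.} 20.

Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{J. Math. Econom.} 18.

Guan, G., Jia, Y. and Liang, Z. (2024). Robust portfolio selection under state-dependent confidence set. arXiv:2409.19571.

Guan, G., Liang, Z. and Xia, J. (2023). Equilibrium portfolio selection for smooth ambiguity preferences. arXiv:2302.08181.

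Huang, Y.-J. and Yu, X. (2021). Optimal stopping under model ambiguity: a time-consistent equilibrium approach. \emph{Math. Finance} 31.

Kruzhkov, S.\,N. (1967). Nonlinear parabolic equations with two independent variables. \emph{Trans. Moscow Math. Soc.} 16.

Krylov, N.\,V. (1980). \emph{Controlled Diffusion Processes}. Springer.

Ladyzhenskaya, O.\,A., Solonnikov, V.\,A. and Ural'tseva, N.\,N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc.

Lamberton, D. and Villeneuve, S. (2003). Critical price near maturity for an American option on a dividend-paying stock. \emph{Ann. Appl. Probab.} 13.

Liang, Z., Liu, Y. and Ma, X. (2026). Robust Bayesian portfolio optimization with discrepancy-based posterior ambiguity. arXiv:2606.17643.

Miroshnichenko, T.\,P. (1975). Optimal stopping of the integral of a Wiener process. \emph{Theory Probab. Appl.} 20.

Pun, C.\,S. (2018). Robust time-inconsistent stochastic control problems. \emph{Automatica} 94.

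Siniscalchi, M. (2011). Dynamic choice under ambiguity. \emph{Theor. Econ.} 6.

Strotz, R.\,H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23.

Topkis, D.\,M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26.

Yan\c c, H. (2026). Bayesian confidence recalibration and research-equilibrium criticality: temporal support in robust portfolios. arXiv:2609.03741.

\endgroup
\end{document}
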